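# Strong Convergence of a Proximal-Type Algorithm to Boundary Solutions in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Sabach proved that a proximal-type algorithm, driven by an everywhere finite Legendre function $f$, converges strongly to a common zero of $N$ maximal monotone operators. We extend their theorem to Legendre functions which are totally convex on bounded sets but need not be finite everywhere. The same algorithm then becomes an interior method for variational inequalities on $C=\overline{\operatorname{dom}f}$, all of whose solutions may lie on the boundary. With parameters bounded away from zero and vanishing scaled errors, it converges strongly for one maximal monotone operator whose domain meets the interior of $C$, whenever $f$ is finite at some solution. Paramonotonicity is not needed. For several operators we prove convergence under interior versions of the original assumptions on $f$, provided that some common solution is a rotund point of $C$. In finite dimensions, for cofinite $f$ with closed domain, this rotundity condition is sharp.

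## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $f:X\to(-\infty,+\infty]$ is a Legendre function with conjugate $f^*$. We write
$$U=\operatorname{int}\operatorname{dom}f,\qquad C=\overline{\operatorname{dom}f}.$$
The normal cone operator of a closed convex set $K$ is denoted by $\mathcal N_K$, and the closed ball with center $p$ and radius $\delta$ by $B(p,\delta)$. Given maximal monotone operators $A_1,\dots,A_N:X\to2^{X^*}$ whose domains meet $U$, we look for a point of
$$Z=\bigcap_{i=1}^N(A_i+\mathcal N_C)^{-1}(0).\tag{1.1}$$
This is the set of common solutions of the variational inequalities for the $A_i$ on $C$. When $C=X$, it is the set of common zeroes.

Solodov and Svaiter [19] made the proximal point algorithm in Hilbert space strongly convergent by projecting the initial point onto the intersection of two half-spaces, a device which goes back to Haugazeau [12]. Gárciga Otero and Svaiter [11] gave a version for Bregman distances. Reich and Sabach [17, Theorem 1] treated $N$ operators, with parameters $\lambda_n^i$ and errors $\eta_n^i$; see algorithm (3.1) below. They assume that $f$ is finite on $X$, and is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. They obtain strong convergence when $Z\ne\emptyset$ and
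$$\liminf_n\lambda_n^i>0,\qquad \lambda_n^i\eta_n^i\to0,\qquad \limsup_n\langle\eta_n^i,y_n^i\rangle\le0.$$

Finiteness of $f$ excludes the entropy and the other kernels which are used to absorb constraints. The best approximation methods of Bauschke and Combettes [3] and of Combettes and Nguyen [9] allow a proper domain, but require a solution in $U$. A solution in $U$ is also assumed in Laude's recent convergence result for the proximal point algorithm with general Legendre kernels [15]. In constrained problems, however, one expects solutions on the boundary, where $\nabla f$ blows up.

For boundary solutions, the standard theory of the Bregman proximal point algorithm [5, 6, 8, 20] assumes that the operator is *paramonotone*: if $\xi\in Ax$, $\zeta\in Ay$ and $\langle\xi-\zeta,x-y\rangle=0$, then $\xi\in Ay$ and $\zeta\in Ax$. This excludes every nonzero skew linear operator, and hence many saddle point problems. In infinite dimensions that theory yields weak convergence results. Paramonotonicity has been avoided by means of a non-Bregman kernel on polyhedra [1], under other structural assumptions [13], and by adding an extragradient step [14].

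Our main result, Theorem 1, leaves the algorithm of [17] unchanged. It assumes that $f$ is totally convex on bounded sets, that $\liminf_n\lambda_n^i>0$ and that $\lambda_n^i\eta_n^i\to0$. It gives strong convergence in two situations.

* For $N=1$, it suffices that $Z\cap\operatorname{dom}f\ne\emptyset$. Nothing further is required of the operator, of the boundary of $C$, or of the behavior of $f$ near that boundary.
* For arbitrary $N$, it suffices that $f$ satisfy interior versions of the boundedness and smoothness assumptions of [17] and that $Z$ contain a rotund point of $C$. Every point of $C=X$ is rotund, so this case contains [17, Theorem 1], with one error condition fewer.

To our knowledge, the first statement is new even for the entropy on a finite-dimensional orthant.

The proof in [17] shows that the operator values $\xi_n^i$ tend to zero. This is false in general at a boundary solution. For $N=1$ we argue instead with the Lagrange multipliers of the projection steps, which define weighted averages of the proximal points. Averaging monotonicity inequalities is a classical idea; see Bruck [4] and the accuracy certificates of [16]. The elementary estimates in Claim 2 below follow [3, 17].

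Section 2 collects preliminary facts, and Theorem 1 is proved in Section 3. Section 4 treats problems without a solution in $\operatorname{dom}f$ (Theorem 2) and shows that flat pieces of the boundary can destroy convergence to a solution for two operators (Theorem 3). Sections 5 and 6 contain consequences and an application.

## 2. Preliminaries

We use standard convex analysis as presented in [21].

### 2.1. Legendre functions

For a Legendre function in the sense of [2], the set $U$ is nonempty, $\operatorname{dom}\partial f=U$, and $f$ is Gâteaux differentiable on $U$. On $U$, the function $f$ is continuous and $\nabla f$ is norm-to-weak continuous. We have $\operatorname{int}C=U$, and $(1-\varepsilon)q+\varepsilon o\in U$ whenever $q\in C$, $o\in U$ and $0<\varepsilon\le1$.

The function $f$ is *cofinite* if $f^*$ is finite everywhere. In that case $f-\zeta$ is coercive for each $\zeta\in X^*$, and $\nabla f:U\to X^*$ is a bijection with inverse $\nabla f^*$.

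For $x\in U$ and $y\in X$, the Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
For $p\in\operatorname{dom}f$ and $x,y\in U$, it satisfies
$$D_f(p,y)+D_f(y,x)-D_f(p,x)=\langle\nabla f(x)-\nabla f(y),p-y\rangle.\tag{2.1}$$
Applying the subgradient inequality at $x$ to the points of $B(p,\delta)$, we obtain
$$\delta\|\nabla f(x)\|\le\sup_{B(p,\delta)}f-f(p)+D_f(p,x).\tag{2.2}$$
If $p\in U$, the supremum is finite for small $\delta$.

### 2.2. Total convexity and Bregman projections

The function $f$ is *totally convex on bounded sets* if, for each bounded $E\subset U$ and each $\varepsilon>0$,
$$\inf\{D_f(y,x):x\in E,\ \|y-x\|=\varepsilon\}>0.$$
Since $D_f(\cdot,x)$ is convex and vanishes at $x$, there is then $c=c(E,\varepsilon)>0$ such that
$$x\in E,\quad\|y-x\|\ge\varepsilon\quad\Longrightarrow\quad D_f(y,x)\ge c\|y-x\|.\tag{2.3}$$
**We assume this property from now on.** In particular, $D_f(\cdot,x)$ is coercive. Also, if $\{x_n\}\subset U$ is bounded and $D_f(y_n,x_n)\to0$, then $y_n-x_n\to0$.

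**Proposition 1.** *Let $x\in U$, and let $K$ be a closed convex set which meets $\operatorname{dom}f$. Then $D_f(\cdot,x)$ has a unique minimizer $v=\operatorname{proj}^f_K(x)$ on $K$. If $K$ meets $U$, then $v\in U$ and $\nabla f(x)-\nabla f(v)\in\mathcal N_K(v)$.*

**Proof.** Existence follows from coercivity and reflexivity. For uniqueness, let $p\ne q$ belong to $\operatorname{dom}f$ and fix $o\in U$. Put $p_\varepsilon=(1-\varepsilon)p+\varepsilon o$ and $q_\varepsilon=(1-\varepsilon)q+\varepsilon o$, and let $m_\varepsilon$ be their midpoint. By (2.3),
$$f(p_\varepsilon)+f(q_\varepsilon)-2f(m_\varepsilon)=D_f(p_\varepsilon,m_\varepsilon)+D_f(q_\varepsilon,m_\varepsilon)$$
is bounded away from zero for $0<\varepsilon\le1/2$. Since $f$ is continuous along segments in its domain, letting $\varepsilon\to0$ shows that $f$ is strictly convex on all of $\operatorname{dom}f$.

If $K$ meets $U$, the sum rule gives $\nabla f(x)\in\partial f(v)+\mathcal N_K(v)$. This proves the last assertion. ∎

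### 2.3. Interior regularity and rotund points

The notions in this subsection are not needed in case (a) of Theorem 1. We call $f$ *regular in the interior* if the following conditions hold.

**(R1)** The function $f$ is bounded above on each bounded set which has positive distance from $X\setminus C$. (The distance from the empty set is $+\infty$.)

**(R2)** If $x_n,y_n\in U$, the sequences $\{x_n\}$ and $\{\nabla f(x_n)\}$ are bounded, and $y_n-x_n\to0$, then $\|\nabla f(y_n)-\nabla f(x_n)\|\to0$.

The functions considered in [17] have these properties, by [17, Proposition 1]. So does every Legendre function on a finite-dimensional space. There (R1) follows from compactness, and (R2) holds because all cluster points of $\{x_n\}$ belong to $\operatorname{dom}\partial f=U$.

A point $z\in C$ is a *rotund point* of $C$ if for each $\varepsilon>0$ there is $\delta>0$ such that
$$x\in C,\quad\|x-z\|=\varepsilon\quad\Longrightarrow\quad B\big(\tfrac12(x+z),\delta\big)\subset C.$$
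Interior points are rotund, and so are all points of a ball in a uniformly convex space. In finite dimensions, compactness shows that $z$ is rotund if and only if it lies on no nondegenerate segment in the boundary of $C$.

Note that a convex subset of $C$ which contains a rotund point $z$ either meets $U$ or equals $\{z\}$.

### 2.4. Three facts about monotone operators

The graph of a maximal monotone operator is sequentially closed when one variable converges strongly and the other weakly. Such an operator has a zero if its domain is bounded [17, Lemma 1]. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [18].

In this subsection $A$ is maximal monotone, $o\in U\cap\operatorname{dom}A$ and $\zeta\in Ao$. Then $\widehat A=A+\mathcal N_C$ is maximal monotone. Hence $S=\widehat A^{-1}(0)$ is closed and convex, and
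$$u\in S\iff\langle\omega,u-q\rangle\le0\quad\text{for all }(q,\omega)\in\operatorname{graph}\widehat A.\tag{2.4}$$

**Lemma 1.** *Let $K$ be a nonempty weakly compact convex set disjoint from $S$. Then there are $p\in U$ and a continuous affine function $\ell$ such that $\min_K\ell>0$ and*
$$\langle\xi,y-p\rangle\ge\ell(y)\quad\text{for all }(y,\xi)\in\operatorname{graph}\widehat A.$$

**Proof.** By (2.4) and weak compactness, there are finitely many $(q_j,\omega_j)\in\operatorname{graph}\widehat A$ such that
$$\min_{v\in K}\max_j\langle\omega_j,v-q_j\rangle>0.$$
The minimax theorem yields convex coefficients $t_j$ for which $\ell_0=\sum_jt_j\langle\omega_j,\cdot-q_j\rangle$ has a positive minimum on $K$. For small $\varepsilon>0$, so does
$$\ell=(1-\varepsilon)\ell_0+\varepsilon\langle\zeta,\cdot-o\rangle.$$
The point $p=(1-\varepsilon)\sum_jt_jq_j+\varepsilon o$ lies in $U$. The required inequality is a convex combination of monotonicity inequalities. ∎

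**Lemma 2.** *Suppose that $u_n\to u$ and that $g_n$ are affine functions satisfying*
$$g_n(q)\ge\langle\omega,u_n-q\rangle\quad\text{for all }(q,\omega)\in\operatorname{graph}\widehat A.$$
*If $\limsup_ng_n(p)\le0$ for each $p\in U$, then $u\in S$.*

**Proof.** Let $(q,\omega)\in\operatorname{graph}\widehat A$ and $0<\varepsilon<1$. Evaluating $g_n$ at $(1-\varepsilon)q+\varepsilon o\in U$ and passing to the limit gives
$$(1-\varepsilon)\langle\omega,u-q\rangle+\varepsilon\langle\zeta,u-o\rangle\le0.$$
Now let $\varepsilon\to0$ and use (2.4). ∎

**Lemma 3.** *Assume that $S\neq\emptyset$ or that $f$ is cofinite. Then, for all $x\in U$ and $\lambda>0$, there is $y\in U$ with $\nabla f(x)\in\nabla f(y)+\lambda Ay$.*

**Proof.** The operator $T=\partial f-\nabla f(x)+\lambda A$ is maximal monotone. If $q\in U$ and $\tau=\nabla f(y)-\nabla f(x)+\lambda\xi$ with $\xi\in Ay$, then
$$\langle\tau,y-q\rangle\ge D_f(y,x)-D_f(q,x)+\lambda\langle\xi,y-q\rangle.\tag{2.5}$$

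We choose $q$ so that the right-hand side tends to $+\infty$ as $\|y\|\to\infty$. If $f$ is cofinite, take $q=o$ and use $\langle\xi,y-o\rangle\ge\langle\zeta,y-o\rangle$. If $z\in S$, take $q=(1-\varepsilon)z+\varepsilon o$. Then $\langle\xi,y-q\rangle\ge\varepsilon\langle\zeta,y-o\rangle$, and by (2.3) any $\varepsilon\in(0,1)$ with $\varepsilon\lambda\|\zeta\|<c(\{x\},1)$ will do.

Take $R>\|o-q\|$ so large that the right-hand side of (2.5) is positive when $\|y-q\|=R$. The operator $T+\mathcal N_{B(q,R)}$ is maximal monotone with bounded domain, so it has a zero $y$. The corresponding $\tau\in Ty$ satisfies $\langle\tau,y-q\rangle\le0$. Therefore $\|y-q\|<R$, and so $\tau=0$. ∎

## 3. A Strong Convergence Theorem for Boundary Solutions

We study the algorithm of [17], started in $U$:
$$
\begin{cases}
x_0\in U,\\
\eta_n^i=\xi_n^i+\dfrac1{\lambda_n^i}\big(\nabla f(y_n^i)-\nabla f(x_n)\big),\quad y_n^i\in U,\quad \xi_n^i\in A_iy_n^i,\\
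H_n^i=\{p\in X:\langle\xi_n^i,p-y_n^i\rangle\le0\},\qquad H_n=\bigcap_{i=1}^NH_n^i,\\
W_n=\{p\in X:\langle\nabla f(x_0)-\nabla f(x_n),p-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^f_{H_n\cap W_n}(x_0),\qquad n=0,1,2,\dots
\end{cases}\tag{3.1}
$$
Here $\lambda_n^i>0$. We say that the algorithm *stops* at step $n$ if $H_n\cap W_n\cap U=\emptyset$. Otherwise $x_{n+1}$ exists and lies in $U$, by Proposition 1. Our conditions on the parameters and the errors are
$$\liminf_{n\to\infty}\lambda_n^i>0,\qquad\lim_{n\to\infty}\lambda_n^i\|\eta_n^i\|=0\qquad(i=1,\dots,N).\tag{3.2}$$

**Theorem 1.** *Let $f:X\to(-\infty,+\infty]$ be a Legendre function which is totally convex on bounded sets. Let $A_1,\dots,A_N$ be maximal monotone operators whose domains meet $U$, and define $Z$ by (1.1). Assume one of the following:*

*(a) $N=1$ and $Z\cap\operatorname{dom}f\ne\emptyset$;*

*(b) $f$ is regular in the interior and $Z$ contains a rotund point of $C$.*

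*Let $x_0\in U$. If $Z$ meets $\operatorname{dom}f$, put $z^*=\operatorname{proj}_Z^f(x_0)$. Otherwise (b) holds and $Z$ consists of a single point, which we call $z^*$. Then:*

*(i) The proximal equations in (3.1) can always be solved with $\eta_n^i=0$. Whatever the errors, the algorithm never stops if $N=1$ or if $Z$ meets $U$. If it does stop at step $n$, then $H_n\cap W_n\cap C=\{z^*\}$.*

*(ii) Every infinite sequence $\{x_n\}$ satisfying (3.1) and (3.2) converges strongly to $z^*$.*

**Proof.** Put $h=D_f(\cdot,x_0)$ and $a_n=\nabla f(x_n)-\nabla f(x_0)$, and define the affine functions
$$\varphi_n(p)=\langle a_n,p-x_n\rangle,\qquad e_n^i(p)=\langle\xi_n^i,y_n^i-p\rangle.$$
Thus $W_n=\{\varphi_n\ge0\}$, $H_n^i=\{e_n^i\ge0\}$ and $\varphi_0=0$. Moreover,
$$h(p)=h(x_n)+\varphi_n(p)+D_f(p,x_n).\tag{3.3}$$

If the algorithm does not stop at step $n$, there are $\alpha_n,\beta_n^i\ge0$ such that
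$$\varphi_{n+1}=\alpha_n\varphi_n+\sum_{i=1}^N\beta_n^ie_n^i.\tag{3.4}$$
Indeed, by Proposition 1, $-a_{n+1}$ is normal to the polyhedron $H_n\cap W_n$ at $x_{n+1}$. By Farkas' lemma, it is a nonnegative combination of the outer normals of the constraints active there. With these coefficients, the two sides of (3.4) have the same linear part and both vanish at $x_{n+1}$.

**Claim 1:** *We have $Z\subset H_n\cap W_n$, and (i) holds.*

Lemma 3 gives exact solutions of the proximal equations. By (2.4), $Z\subset H_n$. By (3.4) and induction, $\bigcap_{k<n}H_k\subset W_n$. Hence $Z\subset H_n\cap W_n$, and the algorithm cannot stop if $Z$ meets $U$.

When $N=1$ we omit the index $i$. Monotonicity gives
$$e_k(y_l)+e_l(y_k)=\langle\xi_k-\xi_l,y_k-y_l\rangle\ge0.\tag{3.5}$$
The matrix $M=(e_k(y_l))_{k,l\le n}$ therefore satisfies $\mu^{\mathsf T}M\mu\ge0$ for every probability vector $\mu$. By the minimax theorem, some probability vector $\mu$ satisfies $M\mu\ge0$ componentwise (compare [10]). The point $\sum_l\mu_ly_l$ lies in $U\cap\bigcap_{k\le n}H_k$, so the algorithm does not stop.

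Finally, if the algorithm stops in case (b), then the convex set $H_n\cap W_n\cap C$ contains a rotund point and misses $U$. It is thus a singleton, and it contains $Z$. This proves Claim 1.

Now fix an infinite sequence satisfying (3.1) and (3.2). Note that $\eta_n^i\to0$. Since $x_{n+1}\in W_n$, (3.3) gives
$$D_f(x_{n+1},x_n)\le h(x_{n+1})-h(x_n).\tag{3.6}$$
Hence $h(x_n)$ increases to a limit $r\in[0,+\infty]$. By (3.3) and Claim 1, $r\le\inf_Zh$.

**Claim 2:** *Suppose that $r<\infty$. Then $\{x_n\}$ is bounded, $y_n^i-x_n\to0$ and $D_f(y_n^i,x_n)\to0$. If, in addition, some $z\in Z$ satisfies $h(z)\le r$, then $x_n\to z=\operatorname{proj}_Z^f(x_0)$.*

Boundedness follows from the coercivity of $h$. By (3.6), $D_f(x_{n+1},x_n)\to0$, and so $x_{n+1}-x_n\to0$. Using (2.1) with $p=x_{n+1}\in H_n^i$, we get
$$
\begin{aligned}
D_f(y_n^i,x_n)&\le D_f(x_{n+1},x_n)+\lambda_n^i\langle\xi_n^i-\eta_n^i,x_{n+1}-y_n^i\rangle\\
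&\le D_f(x_{n+1},x_n)+\lambda_n^i\|\eta_n^i\|\big(\|x_{n+1}-x_n\|+\|y_n^i-x_n\|\big).
\end{aligned}
$$
In view of (2.3) and (3.2), for each $\varepsilon>0$ the inequality $\|y_n^i-x_n\|\ge\varepsilon$ can hold for only finitely many $n$. Thus $y_n^i-x_n\to0$, and the same estimate gives $D_f(y_n^i,x_n)\to0$.

If $z\in Z$ and $h(z)\le r$, then $h(z)=r=\inf_Zh$. By (3.3), $D_f(z,x_n)\le r-h(x_n)\to0$, so $x_n\to z$.

**Claim 3:** *Assertion (ii) holds in case (b).*

The point $z^*$ is rotund. Indeed, either $Z$ meets $U$, in which case $z^*\in U$, or $Z$ consists of one rotund point.

Suppose that $\|x_n-z^*\|\ge\varepsilon>0$ for all $n$ in an infinite set $J$. For $n\in J$, put
$$q_n=z^*+\frac{\varepsilon}{2}\,\frac{x_n-z^*}{\|x_n-z^*\|}.$$
Then $q_n\in W_n$ by convexity, and rotundity gives $\delta>0$ such that $B(q_n,2\delta)\subset C$ for all $n\in J$. By (R1), $h$ is bounded above by a constant $M$ on the union of the balls $B(q_n,\delta)$. Taking the supremum over $B(q_n,\delta)$ in the inequality $h(x_n)+\varphi_n\le h$, we find that
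$$h(x_n)+\delta\|a_n\|\le M\qquad(n\in J).$$

Hence $r<\infty$. Claim 2, (R2) and (3.2) now show that $\xi_n^i\to0$ along $J$ for each $i$. Let $v$ be a weak subsequential limit of $\{x_n\}_{n\in J}$. Then $v\in C$ and $h(v)\le r$. Along the same subsequence $y_n^i\rightharpoonup v$, so $0\in A_iv$ for each $i$. Thus $v\in Z$, and Claim 2 gives $x_n\to z^*$. This contradiction proves Claim 3.

It remains to treat case (a), in which $r\le\inf_Zh<\infty$. By Claim 2, it is enough to prove the following statement.
$$\text{If }N=1\text{ and }r<\infty,\text{ then }K:=\{h\le r\}\text{ meets }Z.\tag{3.7}$$
Our proof of (3.7) does not assume that $Z\ne\emptyset$. Suppose, to the contrary, that $K\cap Z=\emptyset$.

Iterating (3.4), we obtain
$$\varphi_n=\sum_{k<n}w_{n,k}e_k,\qquad w_{n,k}=\beta_k\alpha_{k+1}\cdots\alpha_{n-1}\ge0.$$
Put $\Lambda_n=\sum_{k<n}w_{n,k}$ and, when $\Lambda_n>0$,
$$u_n=\Lambda_n^{-1}\sum_{k<n}w_{n,k}y_k.$$
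By monotonicity,
$$\Lambda_n^{-1}\varphi_n(q)\ge\langle\omega,u_n-q\rangle\quad\text{for all }(q,\omega)\in\operatorname{graph}\widehat A.\tag{3.8}$$

If $\alpha_n>0$ for all $n\ge m$, the weights factor. Namely, put $P_n=\alpha_m\cdots\alpha_{n-1}$, with $P_m=1$. Let $w_k=w_{m,k}$ for $k<m$ and $w_k=\beta_k/P_{k+1}$ for $k\ge m$. Then
$$w_{n,k}=P_nw_k,\qquad\varphi_n=P_n\sum_{k<n}w_ke_k\qquad(n\ge m).\tag{3.9}$$

**Claim 4:** *The sequence $\{a_n\}$ is bounded.*

By (2.2) and (3.3), it suffices to find one point of $U$ at which the functions $\varphi_n$ are bounded below.

Apply Lemma 1 to the weakly compact convex set $K$. Since $x_n\in K$ and $y_n-x_n\to0$, we obtain $p\in U$, $\gamma>0$ and an index $m$ such that
$$e_n(p)\ge\ell(y_n)\ge\gamma\qquad(n\ge m).$$
If $\varphi_n(p)\ge0$ for some $n\ge m$, then by (3.4) the same holds for all later $n$, and we are done.

Assume therefore that $\varphi_n(p)<0$ for all $n\ge m$. Then (3.4) forces $\alpha_n>0$ for $n\ge m$, and (3.9) gives
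$$0>\frac{\varphi_n(p)}{P_n}\ge\varphi_m(p)+\gamma\sum_{k=m}^{n-1}w_k.$$
Consequently $\sum_kw_k<\infty$ and $\varphi_n(p)\ge P_n\varphi_m(p)$. If $\{P_n\}$ is bounded, we are done again.

Suppose, finally, that $P_n\to\infty$ along a subsequence. Since $\varphi_m\ne0$, some $w_j$ is positive, so $\Lambda_n\to\infty$ along this subsequence. Since $\{y_k\}$ is bounded,
$$u_n\to u:=\frac{\sum_kw_ky_k}{\sum_kw_k}.$$
The point $u$ is a convex combination of $y_j\in U$, with positive weight, and a point of $C$. Hence $u\in U$.

We have $\varphi_n/\Lambda_n\le h/\Lambda_n$, and the right-hand side tends to zero at every point of $U$ along the subsequence. By (3.8) and Lemma 2, $u\in Z$. Therefore $\varphi_n(u)\ge0$ for all $n$, and Claim 4 follows.

**Claim 5:** *We have $h(y_n)\to r$, and $\{\xi_n\}$ is bounded.*

The first assertion follows from (3.3) with $p=y_n$, together with Claims 2 and 4. For the second, fix $o\in U\cap\operatorname{dom}A$ and $\zeta\in Ao$. By (3.3) and Claim 4, $\{D_f(o,x_n)\}$ is bounded. By (2.1) and monotonicity,
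$$D_f(o,y_n)\le D_f(o,x_n)+\lambda_n\langle\zeta-\eta_n,o-y_n\rangle=O(1+\lambda_n).$$
Now (2.2) yields $\|\nabla f(y_n)\|=O(1+\lambda_n)$. Since $\inf_n\lambda_n>0$, the proximal equation shows that $\{\xi_n\}$ is bounded.

**Claim 6:** *The sequence $\{x_n\}$ has a strongly convergent subsequence.*

If $r=0$, then $x_n=x_0$ for all $n$. We may thus assume that $r>0$. Then $\varphi_n\ne0$ and $\Lambda_n>0$ for all large $n$.

We first observe that $\{x_n\}$ is a Cauchy sequence if there are points $v_n$ such that
$$\limsup_nh(v_n)\le r,\qquad\max\{\varphi_n(v_j),\varphi_j(v_n)\}\ge0\quad\text{for all large }j,n.\tag{3.10}$$
Indeed, if $\varphi_n(v_j)\ge0$, then $D_f(v_j,x_n)\le h(v_j)-h(x_n)$. Given $\varepsilon>0$, (2.3) then yields $\|v_j-x_n\|<\varepsilon$ when $j$ and $n$ are large. The case $n=j$ of (3.10) likewise gives $\|v_j-x_j\|<\varepsilon$. Thus $\|x_n-x_j\|<2\varepsilon$. The alternative $\varphi_j(v_n)\ge0$ is symmetric.

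We now distinguish three cases, which exhaust all possibilities.

*Case 1: either $\alpha_n=0$ infinitely often, or (3.9) holds with $\sum_kw_k=\infty$.* Then $w_{n,k}/\Lambda_n\to0$ for each fixed $k$. Convexity and Claim 5 give $\limsup_nh(u_n)\le r$. By (3.5),
$$\frac{\varphi_n(u_j)}{\Lambda_n}+\frac{\varphi_j(u_n)}{\Lambda_j}
=\sum_{k<n}\sum_{l<j}\frac{w_{n,k}w_{j,l}}{\Lambda_n\Lambda_j}\big(e_k(y_l)+e_l(y_k)\big)\ge0.$$
So (3.10) holds with $v_n=u_n$.

*Case 2: (3.9) holds, $\sum_kw_k<\infty$, and $b:=\sum_kw_k\xi_k\ne0$.* The series converges in norm by Claim 5, and $a_n/P_n\to-b$. By Claim 4, $\{P_n\}$ is bounded. Hence a subsequence of $\{a_n\}$ converges in norm. Since
$$D_f(x_j,x_n)\le\langle a_j-a_n,x_j-x_n\rangle,$$
(2.3) shows that the corresponding subsequence of $\{x_n\}$ is Cauchy.

*Case 3: (3.9) holds, $\sum_kw_k<\infty$, and $\sum_kw_k\xi_k=0$.* The functions $\varphi_n/P_n$ converge uniformly on bounded sets to the constant function $\sum_kw_ke_k$. Because $\varphi_n(x_n)=0$, this constant is zero. It follows that
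$$\sum_{k,l}w_kw_l\big(e_k(y_l)+e_l(y_k)\big)=0.$$
This series converges absolutely, and its terms are nonnegative by (3.5). Hence
$$e_k(y_l)+e_l(y_k)=0\quad\text{whenever }w_kw_l>0.\tag{3.11}$$

We can also express $\varphi_n$ through the later cuts:
$$\varphi_n=-P_n\sum_{k\ge n}w_ke_k.$$
For large $n$ we have $\varphi_n\ne0$, so $T_n=\sum_{k\ge n}w_k>0$. Put $v_n=T_n^{-1}\sum_{k\ge n}w_ky_k$. The sublevel sets of $h$ are closed and convex, so $h(v_n)\le\sup_{k\ge n}h(y_k)\to r$. By (3.11),
$$\frac{\varphi_n(v_j)}{P_nT_n}+\frac{\varphi_j(v_n)}{P_jT_j}=0.$$
Thus (3.10) holds in this case too, and Claim 6 is proved.

We can now finish the proof. Let $x_{n_j}\to\bar x$. Then $\bar x\in K$. By Claim 4, a subsequence of $\{\nabla f(x_{n_j})\}$ converges weakly, so $\bar x\in\operatorname{dom}\partial f=U$. Since also $y_{n_j}\to\bar x$, both $\nabla f(x_{n_j})$ and $\nabla f(y_{n_j})$ converge weakly to $\nabla f(\bar x)$. The proximal equation and (3.2) give $\xi_{n_j}\rightharpoonup0$. Therefore $0\in A\bar x$, and so $\bar x\in K\cap Z$. This contradiction proves (3.7) and completes the proof of Theorem 1. ∎

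## 4. Problems Outside the Scope of Theorem 1

We begin with a single operator for which no solution lies in $\operatorname{dom}f$.

**Theorem 2.** *Let $f$ be a Legendre function which is totally convex on bounded sets, let $N=1$, and let $A$ be maximal monotone with $U\cap\operatorname{dom}A\neq\emptyset$. Assume that $f$ is cofinite or that $Z\ne\emptyset$. Then, for each $x_0\in U$, algorithm (3.1) can be run with zero errors, and it never stops, whatever the errors. For every sequence satisfying (3.1) and (3.2), one of the following holds:*

*(i) $Z\cap\operatorname{dom}f\ne\emptyset$ and $x_n\to\operatorname{proj}_Z^f(x_0)$;*

*(ii) $Z\cap\operatorname{dom}f=\emptyset$ and $D_f(x_n,x_0)\to+\infty$.*

**Proof.** The first assertion follows from Lemma 3 and the minimax argument in Claim 1, which does not involve $Z$. Alternative (i) is Theorem 1. If $Z\cap\operatorname{dom}f=\emptyset$, then (3.7) shows that $r=+\infty$. ∎

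For a barrier such as $-\sum_j\log x_j$, alternative (ii) may occur although $Z\neq\emptyset$. In that situation we claim convergence only under condition (b) of Theorem 1.

Next we show that the geometric assumption in (b) cannot be dropped.

**Theorem 3.** *Let $f$ be a cofinite Legendre function which is totally convex on bounded sets. Suppose that $z$ and $z'$ are distinct points of $\operatorname{dom}f$ and that $[z,z']\cap U=\emptyset$. Then there are Lipschitz monotone operators $A_1,A_2:X\to X^*$ with $z\in Z$, and an infinite sequence satisfying (3.1) and (3.2) with $\lambda_n^i=1$, which converges strongly to a point outside $Z$.*

**Proof.** Separating $[z,z']$ from $U$, we obtain a continuous affine function $t$ which is positive on $U$ and vanishes at $z$ and $z'$. Let $\theta\in X^*$ be its linear part, and put $F=\{x\in C:t(x)=0\}$. Choose $\sigma\in X^*$ so that $s=\langle\sigma,\cdot\rangle$ satisfies $s(z')<s(z)$. For $\tau\in\mathbb R$ and $\rho\ge0$, define
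$$x(\tau,\rho)=\nabla f^*(\tau\sigma-\rho\theta),\qquad v(\tau)=\operatorname*{argmin}_F\,(f-\tau s).$$

The function $G=f-\tau s$ is coercive and bounded below, and
$$G(x(\tau,\rho))+\rho\,t(x(\tau,\rho))+D_f(v(\tau),x(\tau,\rho))=G(v(\tau)).$$
Hence $\{x(\tau,\rho):\rho\ge0\}$ is bounded, and its weak cluster points as $\rho\to\infty$ belong to $F$. Weak lower semicontinuity gives $\liminf_{\rho\to\infty}G(x(\tau,\rho))\ge G(v(\tau))$. The Bregman distance in the last display therefore tends to zero, and
$$x(\tau,\rho)\to v(\tau)\quad\text{as }\rho\to\infty.\tag{4.1}$$
Furthermore,
$$D_f(x(\tau',\rho),x(\tau,\rho))\le|\tau'-\tau|\,\|\sigma\|\,\|x(\tau',\rho)-x(\tau,\rho)\|,$$
so (2.3) yields
$$\lim_{\tau'\to\tau}\ \sup_{\rho\ge0}\|x(\tau',\rho)-x(\tau,\rho)\|=0.\tag{4.2}$$
In particular, $v$ is continuous.

For $q\in\{z,z'\}$ we have $\tau\big(s(q)-s(v(\tau))\big)\le f(q)-\inf f$. Thus
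$$\limsup_{\tau\to-\infty}s(v(\tau))\le s(z'),\qquad\liminf_{\tau\to+\infty}s(v(\tau))\ge s(z).$$
Fix $\bar s\in(s(z'),s(z))$, and let $\tau_0$ be the least $\tau$ with $s(v(\tau))\ge\bar s$. Then $s(v(\tau_0))=\bar s$, and $s(v(\tau))<\bar s$ for $\tau<\tau_0$. Put $\kappa=s(z)-\bar s>0$ and define
$$A_1x=-\big(t(x)+(\bar s-s(x))_+\big)\sigma+\big(s(x)-s(z)\big)\theta,\qquad A_2x=\theta.$$

The operator $A_1$ is the sum of an affine operator with skew linear part and the gradient of the convex function $\frac12(\bar s-s)_+^2$. Both operators are therefore Lipschitz and monotone, hence maximal monotone. Since $A_1z=0$ and $z$ minimizes $t$ on $C$, we have $z\in Z$. On the other hand, $A_1v(\tau_0)=-\kappa\theta$, so
$$\langle A_1v(\tau_0),p-v(\tau_0)\rangle=-\kappa\, t(p)<0\qquad(p\in U).$$
Thus $v(\tau_0)\notin Z$. By (4.1), it remains to show that $x_n=x(\tau_0,n)$ satisfies (3.1) and (3.2).

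Take $y_n^2=x_{n+1}$, so that $\eta_n^2=0$ and $H_n^2=\{t\le t(x_{n+1})\}$. Monotonicity of $\nabla f$ gives $t(x_{n+1})\le t(x_n)$, whence $H_n^2\subset W_n$. Since $\nabla f(x_0)-\nabla f(x_{n+1})=(n+1)\theta$, the point $x_{n+1}$ is the Bregman projection of $x_0$ onto $H_n^2$. So we need only choose $y_n^1$ with $x_{n+1}\in H_n^1$ and $\eta_n^1\to0$.

For fixed $\varepsilon>0$ and $n\ge\kappa$, put $y_{n,\varepsilon}=x(\tau_0-\varepsilon,n-\kappa)$. By (4.1),
$$\lim_{n\to\infty}\langle A_1y_{n,\varepsilon},x_{n+1}-y_{n,\varepsilon}\rangle=-\big(\bar s-s(v(\tau_0-\varepsilon))\big)^2<0.$$
If $\varepsilon_n\to0$ slowly enough, the choice $y_n^1=y_{n,\varepsilon_n}$ therefore gives $x_{n+1}\in H_n^1$ for all large $n$. For the finitely many remaining $n$, take $y_n^1=x_{n+1}$ and let the proximal equation define $\eta_n^1$. By (4.1) and (4.2), $y_n^1\to v(\tau_0)$. Hence, for large $n$,
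$$\eta_n^1=A_1y_n^1-\varepsilon_n\sigma+\kappa\theta\to0.\qquad∎$$

Failure is also possible with exact computations and affine operators.

**Example 1.** On $\mathbb R^3$, let $f(p)=\sum_j(p_j\log p_j-p_j)$, with domain $\mathbb R^3_+$. Let $\lambda_n^i=1$, $\eta_n^i=0$, and
$$A_1p=\Big(\frac{p_2}2-\frac{p_3}{10},\ \frac{2-p_1}2,\ -\frac{2-p_1}{10}\Big),\qquad A_2p=(0,1,1).$$
The linear part of $A_1$ is skew, and $Z=\{(2,0,0)\}$.

At $x=(1,t,t)$, the proximal point for $A_2$ is $x'=(1,t/e,t/e)$. The proximal point $y$ for $A_1$ satisfies
$$y_1=e^{-y_2/2+y_3/10},\qquad y_2=te^{-(2-y_1)/2},\qquad y_3=te^{(2-y_1)/10}.$$
For $0<t\le1$ we obtain successively $y_3\le te^{1/5}$, $y_1<2$, $y_2\le t$ and $y_1=1+O(t)$. Hence
$$\langle A_1y,x'-y\rangle=t\Big[\tfrac12\big(e^{-1}-e^{-1/2}\big)+\tfrac1{10}\big(e^{1/10}-e^{-1}\big)\Big]+O(t^2).$$
The bracket is less than $-0.04$, so for small $t$ the half-space produced by $A_1$ contains $x'$. As in the preceding proof, for small $t>0$ the algorithm started at $(1,t,t)$ generates
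$$x_n=(1,te^{-n},te^{-n})\to(1,0,0)\notin Z.$$

## 5. Consequences of the Strong Convergence Theorem

When $f$ is finite everywhere, $U=C=X$ and every point is rotund. Case (b) of Theorem 1 then gives [17, Theorem 1] without the condition on $\langle\eta_n^i,y_n^i\rangle$.

**Corollary 1.** *Let $f:X\to\mathbb R$ be a Legendre function which, on bounded sets, is bounded, uniformly Fréchet differentiable and totally convex. If the maximal monotone operators $A_1,\dots,A_N$ have a common zero, then (3.1) never stops, and under (3.2) it converges strongly to $\operatorname{proj}_Z^f(x_0)$.*

In finite dimensions, regularity in the interior is automatic, and a point of $C$ which is not rotund is an endpoint of a boundary segment. Theorems 1 and 3 therefore combine into a characterization. For $N>2$, one adds zero operators to the pair in Theorem 3.

**Corollary 2.** *Let $X$ be finite-dimensional, and let $f$ be a cofinite Legendre function with closed domain which is totally convex on bounded sets. For $N\ge2$ and $z\in C$, the following are equivalent.*

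*(i) The point $z$ is a rotund point of $C$.*

*(ii) For all maximal monotone $A_1,\dots,A_N$ whose domains meet $U$ and for which $z\in Z$, every infinite sequence satisfying (3.1) and (3.2) converges to $\operatorname{proj}_Z^f(x_0)$.*

*In particular, this convergence holds for all solvable problems with $N\geq2$ operators exactly when the boundary of $C$ contains no nondegenerate segment. For $N=1$ it holds for all solvable problems, whatever the shape of $C$.*

For an infinite-dimensional instance of case (b), consider the functions $-\sqrt{1-\|x\|^2}$ and $-\log(1-\|x\|^2)$ on the closed and the open unit ball of a Hilbert space, respectively. Both are strongly convex Legendre functions. Their gradients are Lipschitz on each smaller concentric ball, and tend to infinity in norm as $\|x\|\to1$. They are therefore regular in the interior.

**Corollary 3.** *Let $f$ be either of these functions, and let $A_1,\dots,A_N$ be maximal monotone operators whose domains meet the open unit ball. If $Z\ne\emptyset$ and (3.2) holds, then (3.1) either stops with $H_n\cap W_n\cap C=Z=\{z^*\}$ or converges strongly to the point $z^*\in Z$ of Theorem 1.*

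## 6. An Application of the Strong Convergence Theorem

Theorem 2 yields a strongly convergent interior method for monotone variational inequalities with finitely many linear inequality constraints.

**Proposition 2.** *Let $X$ be uniformly convex and smooth. Let $l_1,\dots,l_m$ be continuous affine functions, and put $C=\{x:l_j(x)\ge0\text{ for all }j\}$. Let $A$ be maximal monotone, and suppose that all the $l_j$ are positive at some point of $\operatorname{dom}A$. Define*
$$f(x)=\tfrac12\|x\|^2+\sum_{j=1}^ml_j(x)\log l_j(x)\quad(x\in C),$$
*with $0\log0=0$ and $f=+\infty$ off $C$. Then algorithm (3.1) with $N=1$, started at a strictly feasible point, is well defined and has strictly feasible iterates. Assume (3.2). If the inclusion $0\in Ax+\mathcal N_C(x)$ has a solution, then $\{x_n\}$ converges strongly to the solution which minimizes $D_f(\cdot,x_0)$. Otherwise $\|x_n\|\to\infty$.*

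**Proof.** Here $U=\{x:l_j(x)>0\text{ for all }j\}$, and $f$ is Gâteaux differentiable on $U$. At a boundary point, its directional derivative toward a point of $U$ is $-\infty$, so $\operatorname{dom}\partial f=U$. Since $f$ is also strictly convex and supercoercive, it is a cofinite Legendre function.

Its Bregman distance dominates that of $\frac12\|\cdot\|^2$, which is totally convex on bounded sets in a uniformly convex space [7]. Thus Theorem 2 applies. Finally, $\operatorname{dom}f=C$ and $f$ is bounded on bounded subsets of $C$. Alternative (ii) of Theorem 2 therefore implies that $Z=\emptyset$ and $\|x_n\|\to\infty$. ∎

Matrix games give a concrete example in which paramonotonicity generally fails. For a real $m\times k$ matrix $M$, let $f$ be the function $\sum_j(p_j\log p_j-p_j)$ on $\mathbb R^m_+\times\mathbb R^k_+$, which is strongly convex on bounded sets, and let
$$A(u,v)=(Mv,-M^{\mathsf T}u)+\mathcal N_L(u,v),\qquad L=\Big\{(u,v):\sum_ju_j=\sum_jv_j=1\Big\}.$$
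Then $Z$ is the set of equilibria of the game. By Theorem 1(a), algorithm (3.1), started at the uniform strategies and subject to (3.2), converges to the equilibrium of maximal entropy. The game need not have a unique or a completely mixed equilibrium.
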